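# Midpoint Transfer Conformal Prediction for Regression: Minimax Coverage Error under Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer conformal prediction calibrates intervals for a small target sample on the residuals of a large source sample. The coverage bound of Zhang et al. (2026) for this problem is linear in the drift of the regression function and in its estimation error $\eta$. We propose centering the interval halfway between the source and target residual means. For smooth symmetric noise and $n$ target observations, this removes the drift term and replaces $\eta$ by $\eta/\sqrt n$, up to approximation terms. We also study the minimax trade-off between training-conditional coverage error and excess length when the drift is $\beta$-Hölder in dimension $d$. Our lower bound applies to arbitrary prediction sets. It is attained up to constants unless $\max(1,d/4)<\beta<d/2$, and hence for every $\beta$ when $d\le2$. For Lipschitz drift on an interval, a shared noise law and abundant source data, the optimal error is $n^{-5/6}$. Target calibration gives $n^{-1/2}$, and the usual second-order analysis gives $n^{-2/3}$.

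**Keywords:** Conformal prediction; Minimax rate; Posterior drift; Training-conditional coverage; Transfer learning.

## 1. Introduction

Split conformal prediction turns any regression estimate into an interval with marginal coverage at least $1-\alpha$ (Lei et al., 2018). With $n$ calibration points, however, the coverage of the reported interval fluctuates at order $n^{-1/2}$ (Vovk, 2012). When target data are scarce, it is natural to calibrate on related source data.

Zhang et al. (2026) develop this idea under posterior drift. Their main result, Theorem 9, bounds the coverage error of transfer conformal prediction (TCP) by a sum of source sampling error, drift and regression estimation error. The last two enter linearly. The bound therefore improves on $n^{-1/2}$ only when the two populations are nearly identical and the target regression function is estimated faster than $n^{-1/2}$.

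The bounds of Barber et al. (2023) and Bashari et al. (2025, 2026) are also linear in a distance between source and target distributions, with the latter adding protection against poor sources. Ge et al. (2024) transport source intervals to the target, and Min et al. (2026) use source fits to stabilize conformal sets. Under covariate shift, Yang et al. (2024) obtain doubly robust calibration, while Isaev et al. (2026) and Pournaderi (2026) give sharp bounds conditional on the sample. Closest to our analysis is Theorem 3.1 of Lei et al. (2018), which shows that estimation error affects the absolute-residual distribution only quadratically when the noise is symmetric. We know of no earlier coverage bound under posterior drift that falls below both $n^{-1/2}$ and the squared estimation error.

Our starting point is a reflection. If two responses have the same symmetric noise, their distances from the midpoint of their means have the same law. The midpoint must be estimated, but an undersmoothed estimate has errors that cancel across covariate values. A related cancellation is visible in Beran and Dümbgen (1998), where the variance of a loss estimate for shrinkage weights $f$ contains the factor $(2f-1)^2$. Zhang and Tuoto (2026) use reflection of symmetric errors for a different conformal problem.

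Our contributions are as follows.

- We give a product bound that recovers the rate of Theorem 9 without a symmetry assumption (Proposition 1).
- For smooth symmetric noise, we show that midpoint TCP replaces the estimation error $\eta$ by $\eta/\sqrt n$ plus approximation terms (Theorem 2).
- We determine the minimax coverage error as a function of the sample sizes, drift, noise discrepancy and permitted excess length, outside the smoothness range noted above (Theorem 5).

Section 2 recalls the background and Section 3 describes the methods. Section 4 states the results and Section 5 discusses their limits. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Split conformal prediction

Let $Q$ be the target law, $\nu$ its covariate law and $\mu_0$ its regression function. Let $q_2$ be the $1-\alpha$ quantile of $|Y-\mu_0(X)|$. For a prediction set $C$, held fixed, define

$$
\operatorname{err}(C)=\big|Q\{Y\in C(X)\}-(1-\alpha)\big|,\qquad
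\operatorname{exc}(C)=1\wedge\Big(\int|C(x)|\,d\nu-2q_2\Big)_+ .
$$

A bound on $\mathbb E\operatorname{err}(\widehat C)$ controls training-conditional coverage. It also gives lower and upper marginal bounds, because

$$
\big|\Pr\{Y_{new}\in\widehat C(X_{new})\}-(1-\alpha)\big|\le\mathbb E\operatorname{err}(\widehat C).
$$

Let $\widehat t$ be the $\lceil(1-\alpha)N\rceil$-th smallest of $N$ i.i.d. scores. If their distribution function is uniformly within $\Delta$ of a continuous distribution function $H$, then

$$
\mathbb E|H(\widehat t)-(1-\alpha)|\le\Delta+2N^{-1/2}. \tag{1}
$$

Indeed, their empirical distribution function satisfies $\widehat H(\widehat t-)\le1-\alpha\le\widehat H(\widehat t)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\Pr(\|\widehat H-\mathbb E\widehat H\|_\infty>z)\le2\exp(-2Nz^2)$ (Massart, 1990), then gives (1).

### 2.2 Transfer conformal prediction

Theorem 9 of Zhang et al. (2026) bounds the coverage error of TCP by

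$$
O_p\big(\eta_n+\rho_n+h_0+h+\Lambda+N^{-1/2}\big), \tag{2}
$$

with an additional test-point weight in the upper bound. Here $N$ is the source calibration size, and $\eta_n$ bounds the sum of the sup-norm errors of the source and target regression estimates, except with probability $\rho_n$. The quantities $h_0$, $h$ and $\Lambda$ measure the differences between the regression functions, conditional laws and absolute-noise quantiles. As in their proof, we read $h$ as a bound on differences of conditional probabilities.

## 3. Methodology

### 3.1 Problem set-up and transferability

As in Theorem 9, the informative sources are known and share the covariate law $\nu$. Let $P$ be their mixture and $\mu_P$ its regression function. We observe three i.i.d. target samples $\mathcal I_0,\mathcal I_1,\mathcal I_2$, each of size $n$. We also observe i.i.d. samples $\mathcal S_0,\mathcal S_1,\mathcal S_2$ from $P$, of sizes $N,n,N$, where $N\ge n\ge3$. All samples are independent.

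Let $F_x$ and $F_x^P$ be the conditional distribution functions of the target noise $Y-\mu_0(X)$ and the source noise $Y-\mu_P(X)$. We measure transferability through these laws, starting with

$$
\tau_0=\sup_{x,y}|F_x^P(y)-F_x(y)|.
$$

This quantity can vanish when the regression functions are far apart.

### 3.2 Midpoint TCP

**Transferring step.** Using $\mathcal I_0$ and $\mathcal S_0$, fit any pilot estimates $\widehat\mu$ of $\mu_0$ and $\widetilde\mu$ of $\mu_P$. Form the target residuals $U=Y-\widehat\mu(X)$ and the source residuals $V=Y-\widetilde\mu(X)$. Write

$$
u=\mu_0-\widehat\mu,\qquad v=\mu_P-\widetilde\mu,\qquad r=u-v.
$$

Thus $r$ is the drift left after the pilots are subtracted.

**Debiasing step.** Choose a $k$-dimensional linear space $\mathcal V$ of functions. Let $\widehat u$ and $\widehat v$ be least-squares fits in $\mathcal V$ of $U$ on $\mathcal I_1$ and of $V$ on $\mathcal S_1$. Put $\widehat g=(\widehat u+\widehat v)/2$.

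**Conformal step.** Let $\widehat t$ be the $\lceil(1-\alpha)N\rceil$-th smallest of $|V_i-\widehat g(X_i)|$, $i\in\mathcal S_2$. Report

$$
\widehat C(x)=\widehat\mu(x)+\widehat g(x)\pm\widehat t. \tag{3}
$$

### 3.3 A variance-matched variant

Adding $\widehat g$ makes the center noisier. When very little excess length is allowed, we keep the center $\widehat\mu$ and estimate its loss by

$$
\widehat D=\Big(n^{-1}\sum_{i\in\mathcal I_2}U_i\widehat u(X_i)\Big)_+ .
$$

This is a split-sample quadratic functional estimator in the spirit of Bickel and Ritov (1988) and Robins and van der Vaart (2006). We calibrate on $|V_i+\sigma_i\widehat D^{1/2}|$, $i\in\mathcal S_2$, where the $\sigma_i$ are independent uniform signs. The resulting interval is $\widehat C^{\rm var}=\widehat\mu\pm\widehat t^{\rm var}$.

## 4. Theoretical properties

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $\|\cdot\|_4$ for the $L^4(\nu)$ norm. Fix $M\ge1$. The symbol $\lesssim$ hides constants depending only on $\alpha$ and $M$, and in Section 4.2 also on the smoothness and dimension.

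### 4.1 Coverage and width

Throughout this subsection we condition on the pilots.

**Proposition 1 (Product bound).** *Suppose $F_x$ has a density $f_x\le M$. Let $\gamma=\sup_{x,y}|f_x(y)-f_x(-y)|$, and let $L$ be a common Lipschitz constant of the $f_x$. If $\widehat g$ is replaced by a fixed function $g$, then*

$$
\mathbb E\operatorname{err}(\widehat C)\le2N^{-1/2}+2\tau_0+\int|r|\min\{M,\ \gamma+L|u+v-2g|\}\,d\nu .
$$

*Without the Lipschitz condition, the bound holds with the minimum replaced by $M$.*

In the setting of (2), we have $\tau_0\le h+Mh_0$, and $\|r\|_\infty\le\eta_n$ except with probability $\rho_n$. Taking $g=0$ therefore gives (2) without $\Lambda$. For symmetric Lipschitz densities it also replaces $\eta_n$ by $\eta_n^2$, which is the effect found by Lei et al. (2018). To go further we use two assumptions.

**Assumption 1 (Noise).** *For every $x$:*

*(a) $F_x$ is symmetric about zero. Its characteristic function satisfies $|\varphi_x|\le\Phi$, where $0<\Phi\le1$ and $\int(1+|\omega|)^3\Phi(\omega)\,d\omega\le M$.*

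*(b) $F_x$ and $F_x^P$ have fourth moments at most $M$, and*
$$
\sup_y|F_x^P(y)-F_x(y)|+\int|y|\,|F_x^P(y)-F_x(y)|\,dy\le\tau\le1 .
$$

*In addition, $|Y-\mu_0(X)|$ has density at least $1/M$ on $[q_2-1/M,q_2+1/M]$ under $Q$.*

**Assumption 2 (Working space).** *The space $\mathcal V$ has a $\nu$-orthonormal basis $\mathbf z=(z_1,\dots,z_k)^\top$ with $\sup_x|\mathbf z(x)|^2\le Mk$, and $k\le n/(24M\log n)$. With $\Pi$ the orthogonal projection onto $\mathcal V$, the functions $u$, $v$, $u-\Pi u$ and $v-\Pi v$ are bounded in absolute value by $M$.*

Assumption 1 allows Gaussian and logistic noise, and Student noise with more than four degrees of freedom. The procedure needs neither the noise law nor $\nu$.

Fix a finite partition into cells such that $\mathcal V$ is closed under multiplication by cell indicators. A single cell is allowed. We call $\mathcal V$ a *histogram space* if it is spanned by these indicators. Let $\chi$ be the least constant such that

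$$
|\varphi_x(\omega)-\varphi_{x'}(\omega)|\le\chi\omega^2\Phi(\omega)
$$

for all $\omega$ and all $x,x'$ in the same cell. For homoscedastic noise, $\chi=0$. In general $\chi\lesssim1$, because $0\le1-\varphi_x(\omega)\le\sqrt M\omega^2/2$ and $|\varphi_x|\le\Phi$. Finally, let

$$
b=\|u-\Pi u\|+\|v-\Pi v\|.
$$

**Theorem 2 (Coverage and width of midpoint TCP).** *Under Assumptions 1 and 2,*

$$
\mathbb E\operatorname{err}(\widehat C)\lesssim
\Xi:=\tau+N^{-1/2}+n^{-2}+\frac{\|r\|}{\sqrt n}+b\big(b+\chi\|r\|+\kappa\big), \tag{4}
$$

*where $\kappa=0$ for a histogram space and $\kappa=\|r\|k/n+\|r\|_4^2$ otherwise. Moreover,*

$$
\mathbb E\big[1\wedge|\widehat t-q_2|\big]\lesssim\Xi+\|r\|^2+k/n .
$$

The mean drift enters (4) only through the pilots. The terms $h_0+h+\Lambda$ of (2) are replaced by $\tau$, which is zero when the noise laws agree. On the event that the pilot errors sum to at most $\eta_n$, the last term of (4) is $O(\eta_n^2)$. Enlarging $\mathcal V$ reduces $b$ without increasing the stochastic term $\|r\|/\sqrt n$.

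For example, consider linear models with linear pilots and $d$ bounded covariates whose second-moment matrix has eigenvalues bounded below. If $d\le n/(24M\log n)$, take $\mathcal V$ to be the linear functions. Then $b=0$, and averaging over the pilots gives, for $\eta_n\le M$,

$$
\mathbb E\operatorname{err}(\widehat C)\lesssim\tau+N^{-1/2}+n^{-2}+\eta_n/\sqrt n+\rho_n .
$$

This holds for heteroscedastic noise as well. For larger $d$, Proposition 1 still gives $\tau_0+N^{-1/2}+\eta_n^2+\rho_n$.

**Remark 3.** The guardrail idea of Bashari et al. (2026) protects (3) against arbitrary sources. For $0<z<\alpha\wedge(1-\alpha)$, clip $\widehat t$ between the empirical quantiles of $|U_i-\widehat g(X_i)|$, $i\in\mathcal I_2$, at levels $1-\alpha\pm z$. Suppose these scores are continuous. By DKW, with probability at least $1-2\exp(-2nz^2)$, the coverages of the two clipping points lie on opposite sides of $1-\alpha$ and within $2z$ of it. On this event, clipping does not increase the error and leaves it at most $2z$.

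**Theorem 4 (Variance-matched TCP).** *Under Assumptions 1 and 2, if $F_x$ does not depend on $x$, then*

$$
\mathbb E\operatorname{err}(\widehat C^{\rm var})\lesssim
\Xi':=\tau+N^{-1/2}+\|v\|^2+\|u\|_4^4+\frac{\|u\|}{\sqrt n}+\frac{\sqrt k}{n}+b^2+\frac kn\|u\|b .
$$

*The last term can be omitted for a histogram space. Moreover, $\mathbb E[1\wedge|\widehat t^{\rm var}-q_2|]\lesssim\Xi'+\|u\|^2$.*

### 4.2 Minimax optimality

Fix $\beta>0$ and $\beta_P\ge d/2$. For $h_0,\tau\in[0,1]$, let $\mathcal P$ consist of the pairs $(P,Q)$ such that:

- $\nu$ has a density between $1/M$ and $M$ on $[0,1]^d$;
- $\mu_P$ has $\beta_P$-Hölder norm at most $M$;
- the drift $\delta=\mu_0-\mu_P$ has $\beta$-Hölder norm at most $M$, and $\|\delta\|_\infty\le h_0$;
- Assumption 1 holds, with $F_x$ not depending on $x$.

We take $M$ large enough to allow centered Gaussian noise with standard deviation in $[1,2]$. Put

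$$
s=\beta/d,\qquad a=h_0\wedge n^{-s/(2s+1)},\qquad k_*=n^{2/(4s+1)} .
$$

For an excess-length budget $\ell$, define

$$
R=n^{-1/2}\wedge\left[\tau+N^{-1/2}+\min\left\{h_0^2,\ \frac a{\sqrt n}+(k_*\vee n\ell)^{-2s}\right\}\right]. \tag{5}
$$

**Theorem 5 (Minimax trade-off between coverage and length).** *Let $a^2\le\ell\le1/\log n$.*

*(i) For every $A\ge1$ there are $c_A>0$ and $n_A$, independent of $N,h_0,\tau,\ell$, with the following property. If $n\ge n_A$, every measurable, possibly randomized, prediction rule $C$ satisfies*

$$
\sup_{\mathcal P}\mathbb E\operatorname{exc}(C)\le A(\ell+R)
\quad\Longrightarrow\quad
\sup_{\mathcal P}\mathbb E\operatorname{err}(C)\ge c_AR .
$$

*(ii) Suppose $\beta\le\max(1,d/4)$ or $\beta\ge d/2$. For all large $n$, there is an interval rule with*

$$
\sup_{\mathcal P}\mathbb E\operatorname{err}(C)\lesssim R,\qquad
\sup_{\mathcal P}\mathbb E\operatorname{exc}(C)\lesssim\ell+R .
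$$

In the range of part (ii), the source rate $N^{-1/2}$ is attained whenever $\tau\lesssim N^{-1/2}$ and $h_0\lesssim N^{-1/4}$. By comparison, the nonparametric rate in Table 1 of Zhang et al. (2026) is $N^{-\beta_P/(2\beta_P+1)}$ and requires $h_0\lesssim N^{-1/2}$. Our Table 1 illustrates the gain when the drift does not vanish.

**Table 1:** Orders of the bounds for $d=\beta=h_0=1$, $\tau=0$ and $N\ge n^2$. The bound (2) does not tend to zero in this setting.

| Method | Coverage error | Excess length |
|---|---|---|
| Split conformal on the target | $n^{-1/2}$ | $n^{-1/2}$ |
| Source calibration with $g=0$ | $n^{-2/3}$ | $n^{-2/3}$ |
| Variance-matched TCP | $n^{-4/5}$ | $n^{-2/3}$ |
| Midpoint TCP | $n^{-5/6}$ | $n^{-7/12}$ |

The last two rows are optimal for their lengths. For $n^{-3/5}\le\ell\le n^{-7/12}$, the optimal error is $(n\ell)^{-2}$. Even excess length $1/\log n$ does not permit an error of smaller order than $n^{-5/6}$.

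**Remark 6.** Symmetry cannot simply be dropped. Suppose both noises have a continuously differentiable density $f$ with bounded integrable derivative, finite Fisher information and $f(q_2)\ne f(-q_2)$. Consider a rule that approaches the oracle interval when $\mu_0=\mu_P=0$, in the sense that $\mathbb E\int 1\wedge|C(x)\triangle[-q_2,q_2]|\,d\nu\to0$. Its worst-case error over constant drifts of size at most $h_0$ is at least a constant times $h_0\wedge n^{-1/2}$ for large $n$. The proof is at the end of Appendix B.

## 5. Conclusion and Future Work

Choosing the center together with the calibration scores makes the coverage error much smaller than the regression error, and Theorem 5 gives the length this requires.

Several questions remain. We have not shown that (5) is attained for $\max(1,d/4)<\beta<d/2$. The optimal tuning uses $\beta,\beta_P,h_0,\tau$ and $M$, and we have not studied adaptation or source selection. For skewed noise, Remark 6 leaves open whether similar gains hold around the shortest interval, whose endpoints have equal density.

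## Appendix A. Pilots for the nonparametric model

Let $\mathcal V$ consist of piecewise polynomials of a fixed degree on equal dyadic cubes. Equivalence of norms for polynomials and the density bounds give $|\mathbf z(x)|^2\lesssim k$. The kernel of $\Pi$ is therefore $O(k)$, and it vanishes across different cubes. Hence $\Pi$ is bounded on $L^4$ and $L^\infty$, uniformly in $k$. With degree $\lceil\beta\rceil-1$, Taylor's theorem gives $\|\delta-\Pi\delta\|_\infty\lesssim k^{-s}$.

Consider a least-squares fit to a bounded regression function $m$, with $k$ as in Assumption 2. We use the notation of Lemma 8 below, with $e=m-\Pi m$. On $\mathcal G$, the noise term in (B.4) has conditional fourth moment $O(k^2/n^2)$ at each point. For $x$ in a cube $J$, only observations in $J$ contribute to $\check e(x)$. By Cauchy–Schwarz,

$$
\mathbb E_{\mathcal G}\check e(x)^4
\lesssim\frac{k^2}{n^2}\mathbb E\Big(\sum_ie(X_i)^2\mathbf 1_J(X_i)\Big)^2
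\le\frac{k^2}{n^2}\{n+n^2\nu(J)\}\int_Je^4d\nu
\lesssim k\int_Je^4d\nu .
$$

Thus $\mathbb E_{\mathcal G}\|\check e\|_4^4\lesssim\|e\|_4^4$. Replace the fit by its nearest point $\bar m$, in $L^4(dx)$, in $\{g\in\mathcal V:\|g\|_\infty\le M'\}$. The constant $M'$ is chosen so that this set contains $\Pi m$. Since $\Pr(\mathcal G^c)\le n^{-2}$,

$$
\mathbb E\|\bar m-m\|_4^4\lesssim\|m-\Pi m\|_4^4+k^2/n^2 .
$$

Apply this construction on $\mathcal S_0$, with degree $\lceil\beta_P\rceil-1$ and dimension of order $\sqrt N$, to obtain $\widetilde\mu$. If $a=h_0$, set $\widehat\delta=0$. Otherwise obtain $\widehat\delta$ by applying it to $Y-\widetilde\mu(X)$ on $\mathcal I_0$, with degree $\lceil\beta\rceil-1$ and dimension $k_0\asymp n^{1/(2s+1)}$. With $\widehat\mu=\widetilde\mu+\widehat\delta$, we get

$$
\mathbb E\|v\|_4^4\lesssim N^{-1},\qquad
\mathbb E\|u\|_4^4+\mathbb E\|r\|_4^4\lesssim a^4+N^{-1}. \tag{A.1}
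$$

A dyadic working space of degree $\lceil\beta\rceil-1$ and dimension $k\ge k_0$ contains $\widehat\delta$. Since $u=\delta+v-\widehat\delta$,

$$
\mathbb Eb^2\lesssim k^{-2s}+N^{-1/2}. \tag{A.2}
$$

After enlarging $M$, Assumption 2 holds whenever $k$ is at most a small constant times $n/\log n$.

## Appendix B. Technical proofs

For a function $m$ and $t\ge0$, put

$$
H_m(t)=\int\{F_x(t-m(x))-F_x(-t-m(x))\}\,d\nu(x).
$$

An interval $\mu\pm t$ has coverage $H_{\mu_0-\mu}(t)$. For fixed $g$, the distribution function of $|V-g(X)|$ is within $2\tau_0$ of $H_{v-g}$. Thus (1) gives

$$
\mathbb E[\operatorname{err}(\widehat C)\mid\widehat g=g]\le2N^{-1/2}+2\tau_0+\|H_{u-g}-H_{v-g}\|_\infty. \tag{B.1}
$$

### B.1 Some lemmas

**Lemma 7.** *Under Assumption 1,*

$$
H_m(t)=\frac1\pi\int\frac{\sin(\omega t)}\omega\int\varphi_x(\omega)\cos(\omega m(x))\,d\nu(x)\,d\omega. \tag{B.2}
$$

*For any center $\mu$ and any $t\ge0$, we have $1\wedge|t-q_2|\lesssim\operatorname{err}(\mu\pm t)+\|\mu_0-\mu\|^2$.*

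For $X_1,\dots,X_n$ i.i.d. from $\nu$, let $\widehat\Sigma=n^{-1}\sum_i\mathbf z(X_i)\mathbf z(X_i)^\top$ and $\mathcal G=\{\widehat\Sigma\succeq I_k/2\}$. Write $\mathbb E_{\mathcal G}Z=\mathbb E[Z\mathbf 1_{\mathcal G}]$. On $\mathcal G$, define

$$
K_i(x)=n^{-1}\mathbf z(x)^\top\widehat\Sigma^{-1}\mathbf z(X_i),\qquad \check e=\sum_ie(X_i)K_i .
$$

**Lemma 8.** *Let $\mathcal V$ be as in Assumption 2. Then $\Pr(\mathcal G^c)\le n^{-2}$. On $\mathcal G$, for every $x$ and $g$,*

$$
\sum_iK_i(x)^2\lesssim\frac kn,\qquad
\|K_i\|^2\lesssim\frac k{n^2},\qquad
\sum_i\langle g,K_i\rangle^2\le\frac{2\|g\|^2}n. \tag{B.3}
$$

*On $\mathcal G$, the least-squares fit to responses $m(X_i)+\epsilon_i$ is*

$$
\Pi m+\check e+\sum_i\epsilon_iK_i,\qquad e=m-\Pi m. \tag{B.4}
$$

*If $e\perp\mathcal V$, $\|e\|_\infty\le M$ and $g$ is fixed, then*

$$
\mathbb E_{\mathcal G}\|\check e\|^2\lesssim\|e\|^2,\qquad
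\mathbb E_{\mathcal G}|\langle g,\check e\rangle|\lesssim\|g\|\big(n^{-1/2}+\|e\|k/n\big). \tag{B.5}
$$

*For a histogram space, the term $\|e\|k/n$ can be omitted. In that case $g$ may also be multiplied by a function bounded by one that depends only on the cell labels of the $X_i$ and on independent data.*

For the next lemma, let $\mu_P=0$ and let the target noise have the standard normal density $p$. Put $I=[-q_2,q_2]$ and $\lambda(x)=1\wedge|C(x)\triangle I|$.

**Lemma 9.** *Under drift $\delta$, we have $\|\lambda\|^2\lesssim\operatorname{exc}(C)+\operatorname{err}(C)+\|\delta\|_\infty^2$. For any bounded integrable function $f$,*

$$
\Big|\int_{C(x)}f-\int_If\Big|\le\Big(\|f\|_\infty+\int|f|\Big)\lambda(x). \tag{B.6}
$$

**Lemma 10.** *Suppose $\mathbb E\operatorname{err}(C)\le\mathcal E$ throughout a model. Let $\mathbb P_0$ be one of its data laws, and let $\overline{\mathbb P}$ be a mixture of its data laws with $d_{\rm TV}(\mathbb P_0,\overline{\mathbb P})\le1/4$. Let $\operatorname{cov}_0$ be the coverage of $C$ under the first law, and $\overline{\operatorname{cov}}$ its posterior mean coverage under the mixture. If $\Delta>0$ and $\mathbb P_0(\operatorname{cov}_0-\overline{\operatorname{cov}}\ge\Delta)\ge3/4$, then $\mathcal E\ge\Delta/8$.*

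### B.2 Proofs of lemmas

**Proof of Lemma 7.** Fourier inversion gives $f_x(y)=(2\pi)^{-1}\int\varphi_x(\omega)\cos(\omega y)\,d\omega$. Integrating over $[-t-m(x),t-m(x)]$ gives (B.2). The inequality $1-\cos z\le z^2/2$ then yields $\|H_m-H_0\|_\infty\lesssim\|m\|^2$. The density lower bound gives $|H_0(t)-(1-\alpha)|\gtrsim1\wedge|t-q_2|$, and the claim follows. ∎

**Proof of Lemma 8.** We use the matrix Chernoff inequality (Tropp, 2012). For independent positive semidefinite $k\times k$ matrices of norm at most $L$ whose means sum to $nI_k$, the least eigenvalue of their sum is below $n/2$ with probability at most $k\exp\{-n/(8L)\}$. With $L=Mk$, this is at most $n^{-2}$.

Put $\mathbf g=\int g\mathbf z\,d\nu$, so that $|\mathbf g|\le\|g\|$. The three quantities in (B.3) equal

$$
n^{-1}\mathbf z(x)^\top\widehat\Sigma^{-1}\mathbf z(x),\qquad
n^{-2}|\widehat\Sigma^{-1}\mathbf z(X_i)|^2,\qquad
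n^{-1}\mathbf g^\top\widehat\Sigma^{-1}\mathbf g .
$$

This proves (B.3). Formula (B.4) holds because least squares reproduces $\mathcal V$.

The vector $\mathbf e=n^{-1}\sum_ie(X_i)\mathbf z(X_i)$ is centered, and $\check e=\mathbf z^\top\widehat\Sigma^{-1}\mathbf e$. Computing variances gives

$$
\mathbb E|\mathbf e|^2\le\frac{Mk}n\|e\|^2,\qquad
\mathbb E(\mathbf g^\top\mathbf e)^2\le\frac{M^2}n\|g\|^2,\qquad
\mathbb E|(I_k-\widehat\Sigma)\mathbf g|^2\le\frac{Mk}n\|g\|^2 .
$$

Now (B.5) follows from Cauchy–Schwarz and the identity $\langle g,\check e\rangle=\mathbf g^\top\mathbf e+\mathbf g^\top(I_k-\widehat\Sigma)\widehat\Sigma^{-1}\mathbf e$.

For a histogram space, condition on the cell labels and the independent data. These determine $\mathcal G$, the $K_i$ and the multiplier. The $e(X_i)$ remain independent and bounded, and they are centered because $e\perp\mathcal V$. The last bound in (B.3) completes the proof. ∎

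**Proof of Lemma 9.** The first claim is immediate if $\operatorname{exc}(C)=1$. Otherwise put $I_x=I+\delta(x)$. The Neyman–Pearson identity reads

$$
\int_{C(x)\triangle I_x}|p(y-\delta(x))-p(q_2)|\,dy
=p(q_2)\{|C(x)|-2q_2\}-\{Q(Y\in C(x)\mid X=x)-(1-\alpha)\}.
$$

Let $z=1\wedge|C(x)\triangle I_x|$. A part of the symmetric difference of measure at least $z/2$ lies at distance at least $z/8$ from both endpoints of $I_x$. The integrand there is $\gtrsim z$, so the left side is $\gtrsim z^2$. Integrate over $x$ and use $\lambda(x)\le z+2|\delta(x)|$.

For (B.6), the difference is bounded by both $\|f\|_\infty|C(x)\triangle I|$ and $\int|f|$. ∎

**Proof of Lemma 10.** On the stated event, one of the two coverages is at least $\Delta/2$ from $1-\alpha$. By Jensen's inequality, $\overline{\mathbb E}|\overline{\operatorname{cov}}-(1-\alpha)|\le\mathcal E$. Markov's inequality and the total variation bound give $3/4\le2\mathcal E/\Delta+(1/4+2\mathcal E/\Delta)$. ∎

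### B.3 Proofs of theorems

**Proof of Proposition 1.** Put $w=(u+v)/2-g$. At a given $x$, the integrand of $H_{u-g}(t)-H_{v-g}(t)$ is

$$
\int_{-r/2}^{r/2}\{f_x(-t-w+z)-f_x(t-w-z)\}\,dz,
$$

where we changed $z$ to $-z$ in the first term. The expression in braces is at most $M$ in absolute value. Comparing its first term with $f_x(t+w-z)$ also bounds it by $\gamma+2L|w|$. Apply (B.1). ∎

**Proof of Theorem 2.** Apply Lemma 8 separately to $\mathcal I_1$ and $\mathcal S_1$. Let $\mathcal G$ now be the intersection of the two events; its complement contributes at most $2n^{-2}$. Let $i$ range over both samples, with noises $\epsilon_i$. Define

$$
e_u=u-\Pi u,\quad e_v=v-\Pi v,\quad
e=\frac{e_u+e_v}2,\quad e'=\frac{\check e_u+\check e_v}2,\quad B=e-e' .
$$

Here $\check e_u$ uses $\mathcal I_1$ and $\check e_v$ uses $\mathcal S_1$. By (B.4) and (B.5),

$$
w:=\frac{u+v}2-\widehat g=B-\frac12\sum_i\epsilon_iK_i,\qquad
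\mathbb E_{\mathcal G}\|B\|^2\lesssim b^2 .
$$

We have $u-\widehat g=w+r/2$ and $v-\widehat g=w-r/2$. Subtracting the cosines in (B.2) gives

$$
\|H_{u-\widehat g}-H_{v-\widehat g}\|_\infty\le\int\Phi(\omega)|Z_\omega|\,d\omega,
$$

where

$$
Z_\omega=\langle\psi,\sin(\omega w)\rangle,\qquad
\psi(x)=\frac{\varphi_x(\omega)}{\Phi(\omega)}\,\frac{\sin(\omega r(x)/2)}\omega .
$$

Note that $|\psi|\le|r|/2\le M$. By (B.1) and Assumption 1(a), it suffices to prove, for each $\omega\ne0$,

$$
\mathbb E_{\mathcal G}|Z_\omega|\lesssim(1+|\omega|)^3\big\{\tau+\|r\|/\sqrt n+b(b+\chi\|r\|+\kappa)\big\}. \tag{B.7}
$$

*Step 1: conditional variance.* Condition on covariates in $\mathcal G$. Let $w_i=w+\epsilon_iK_i/2$, which is independent of $\epsilon_i$, and let $Z^{(i)}=\langle\psi,\sin(\omega w_i)\rangle$. The Efron–Stein inequality gives $\operatorname{Var}Z_\omega\le\sum_i\mathbb E(Z_\omega-Z^{(i)})^2$. By Taylor's theorem,

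$$
|Z_\omega-Z^{(i)}|\le|\omega\epsilon_i|\,|\langle\psi\cos(\omega w_i),K_i\rangle|+\omega^2\epsilon_i^2\langle|\psi|,K_i^2\rangle .
$$

Square this and integrate out $\epsilon_i$. Then replace $w_i$ by $w$, which changes the first inner product by at most $|\omega\epsilon_i|\langle|\psi|,K_i^2\rangle$. We obtain

$$
\operatorname{Var}Z_\omega\lesssim\omega^2\,\mathbb E\sum_i\langle\psi\cos(\omega w),K_i\rangle^2+\omega^4\sum_i\langle|\psi|,K_i^2\rangle^2
\lesssim(\omega^2+\omega^4)\frac{\|r\|^2}n .
$$

The last step uses (B.3), $k\le n$ and $\langle|\psi|,K_i^2\rangle^2\le\|K_i\|^2\langle\psi^2,K_i^2\rangle$.

*Step 2: conditional mean.* Both $F_x^P$ and $F_x$ have mean zero. Integration by parts shows that their characteristic functions at $z$ differ by

$$
\Big|\int\{\exp(\mathrm izy)-1-\mathrm izy\}\,d(F_x^P-F_x)(y)\Big|
\le z^2\int|y|\,|F_x^P-F_x|\,dy\le\tau z^2 .
$$

Define the real function $\Gamma(x)=\prod_i\varphi_{X_i}(\omega K_i(x)/2)$. By telescoping and (B.3), it is within $O(\tau\omega^2)$ of the conditional characteristic function of $\frac12\sum_i\epsilon_iK_i(x)$ at $\omega$. Using $|\sin z-z|\le z^2$, we get

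$$
\mathbb E[Z_\omega\mid\text{covariates}]=\omega\langle\psi\Gamma,B\rangle+O\big(\omega^2(\tau+\|B\|^2)\big).
$$

*Step 3: orthogonality.* Since $e\perp\mathcal V$, any bounded $\bar\Gamma$ and any $\psi^\circ\in\mathcal V$ satisfy

$$
\langle\psi\Gamma,B\rangle=\langle\psi(\Gamma-\bar\Gamma),B\rangle+\langle\psi\bar\Gamma-\psi^\circ,e\rangle-\langle\psi\bar\Gamma,e'\rangle. \tag{B.8}
$$

Fix a point in each cell, and let $\bar\varphi_x$ be the characteristic function at the chosen point of the cell containing $x$.

For a general space, take $\bar\Gamma=1$ and $\psi^\circ=\bar\varphi_x(\omega)\Pi r/\{2\Phi(\omega)\}$. Then

$$
|\Gamma-1|\lesssim\omega^2k/n,\qquad
\|\psi-\psi^\circ\|\le|\omega|\|r\|_4^2+\chi\omega^2\|r\|+b .
$$

By (B.5), $\mathbb E_{\mathcal G}|\langle\psi,e'\rangle|\lesssim\|r\|(n^{-1/2}+bk/n)$.

For a histogram space, take

$$
\bar\Gamma=\prod_i\bar\varphi_{X_i}(\omega K_i/2),\qquad
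\psi^\circ=\bar\Gamma\,\frac{\bar\varphi_x(\omega)}{\Phi(\omega)}\,\frac{\sin(\omega\Pi r/2)}\omega .
$$

Both are constant on cells, and

$$
|\Gamma-\bar\Gamma|\lesssim\chi\omega^2,\qquad
\|\psi\bar\Gamma-\psi^\circ\|\le\chi\omega^2\|r\|+b .
$$

Since $\bar\Gamma$ depends only on cell labels, Lemma 8 gives $\mathbb E_{\mathcal G}|\langle\psi\bar\Gamma,e'\rangle|\lesssim\|r\|/\sqrt n$.

In both cases, Cauchy–Schwarz in (B.8) yields

$$
\mathbb E_{\mathcal G}|\langle\psi\Gamma,B\rangle|\lesssim(1+\omega^2)\big\{\|r\|/\sqrt n+b(b+\chi\|r\|+\kappa)\big\}.
$$

Together with Steps 1 and 2, this proves (B.7) and hence (4). Finally, (B.3) gives $\mathbb E_{\mathcal G}\|w+r/2\|^2\lesssim b^2+k/n+\|r\|^2$. The width bound follows from Lemma 7. ∎

**Proof of Theorem 4.** Given $\widehat D$, the calibration scores have a distribution function within $2\tau$ of $(H_{v+\widehat D^{1/2}}+H_{v-\widehat D^{1/2}})/2$. We compare this with $H_u$ through (B.2). Taylor's theorem and the $\omega^2/2$-Lipschitz property of $z\mapsto\cos(\omega\sqrt z)$ give

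$$
\Big|\int\cos(\omega u)\,d\nu-\cos(\omega\widehat D^{1/2})\int\cos(\omega v)\,d\nu\Big|
\le\omega^4\|u\|_4^4+\omega^2\big|\widehat D-\|u\|^2\big|+\omega^2\|v\|^2 .
$$

By (1), it remains to bound $\mathbb E_{\mathcal G}|\widehat D-\|u\|^2|$, where $\mathcal G$ refers to $\mathcal I_1$. Taking a positive part can only reduce this error.

Given $\mathcal I_1$, the average defining $\widehat D$ has mean $\langle u,\widehat u\rangle$ and variance $O(\|\widehat u\|^2/n)$. Lemma 8 gives $\mathbb E_{\mathcal G}\|\widehat u\|^2\lesssim\|u\|^2+k/n$ and

$$
\langle u,\widehat u\rangle-\|u\|^2=-\|e_u\|^2+\langle u,\check e_u\rangle+\sum_i\epsilon_i\langle u,K_i\rangle .
$$

By (B.3) and (B.5),

$$
\mathbb E_{\mathcal G}\big|\widehat D-\|u\|^2\big|\lesssim\|u\|/\sqrt n+\sqrt k/n+b^2+\|u\|bk/n,
$$

without the last term for histograms. The contribution $n^{-2}$ of $\mathcal G^c$ is absorbed by $\sqrt k/n$. Lemma 7 gives the width bound. ∎

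**Proof of Theorem 5(i).** Let $\mathcal E=\sup_{\mathcal P}\mathbb E\operatorname{err}(C)$. We may assume $\mathcal E\le R$. Observe that $R\le R_1+R_2+R_3$, where

$$
R_1=n^{-1/2}\wedge(\tau+N^{-1/2}),\quad
R_2=h_0^2\wedge\frac a{\sqrt n},\quad
R_3=n^{-1/2}\wedge h_0^2\wedge(k_*\vee n\ell)^{-2s}.
$$

We treat each nonzero term in turn. Any random seed is counted as data. Take $\nu$ uniform, $\mu_P=0$ and standard normal noises, and let $\mathbb P_0$ be the data law when $\delta=0$. For every admissible drift with $\|\delta\|_\infty\le a$, Lemma 9 gives

$$
\mathbb E\|\lambda\|^2\lesssim A(\ell+R)\lesssim A/\log n. \tag{B.9}
$$

Below, $c$ and $c'$ denote positive constants that may change between occurrences.

*Step 1: the term $R_1$.* Change the target standard deviation to $1+\varrho$, with $\varrho=c(\tau\wedge n^{-1/2})$. Alternatively, change both standard deviations to $1+\varrho$, with $\varrho=cN^{-1/2}$. For small $c$, both alternatives lie in $\mathcal P$. Their Kullback–Leibler divergences from $\mathbb P_0$ are $O(c^2)$, so their total variation distances are at most $1/4$.

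Apply (B.6) to the derivative of the normal density in its scale. The coverage of $C$ decreases by at least $\varrho(c-c'\|\lambda\|)$. By (B.9), Markov's inequality and Lemma 10, $\mathcal E\gtrsim\varrho$ for large $n$. Hence $\mathcal E\gtrsim R_1$.

*A family of drifts.* Divide $[0,1]^d$ into $k$ equal cubes $J_j$, where $k$ is a $d$-th power. Place in each a rescaled copy $\zeta_j$ of a fixed nonzero smooth bump with values in $[0,1]$ and support inside the cube. For $\theta\in\{-1,0,1\}^k$, put $\delta_\theta=\varrho\sum_j\theta_j\zeta_j$. These drifts are admissible if $\varrho\le c(h_0\wedge k^{-s})$.

The coverage under $\delta_\theta$ is $\sum_jG_j(\theta_j)$, where

$$
G_j(z)=\int_{J_j}\int_{C(x)}p(y-\varrho z\zeta_j(x))\,dy\,dx .
$$

The function $z\mapsto\int_Ip(y-z)\,dy$ is even and is at most $1-\alpha-cz^2$ on $[-1,1]$. Put $\lambda_j=\int_{J_j}\lambda$. Applying (B.6) to translates of $p'$ and $p''$ gives

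$$
T_j:=2G_j(0)-G_j(1)-G_j(-1)\ge\varrho^2(c/k-c'\lambda_j),\qquad
|G_j(1)-G_j(-1)|\lesssim\varrho\lambda_j. \tag{B.10}
$$

Under a product prior, the $\theta_j$ are independent given the data. Given the covariates, $S_j=\sum_i\zeta_j(X_i)Y_i$ is sufficient for $\theta_j$, where the sum is over the $3n$ target observations. It is normal with mean $\varrho\theta_jW_j$ and variance $W_j=\sum_i\zeta_j(X_i)^2$. Also $\mathbb EW_j\le3n/k$.

*Step 2: the term $R_2$.* Choose $k\asymp1\vee na^2$ with $k\ge na^2$. Since $a\le n^{-s/(2s+1)}$, we can choose an admissible $\varrho\asymp a$ with $\varrho\le a$. Give $\theta$ the uniform prior on $\{-1,0,1\}^k$.

Let $\pi_j$ be the smallest of the three posterior probabilities of $\theta_j$, and let $\Psi$ be the standard normal upper tail function. Integrating the minimum of the three normal densities and applying Jensen's inequality gives

$$
\mathbb E\pi_j=\tfrac23\,\mathbb E\Psi(\varrho W_j^{1/2})\ge\tfrac23\Psi(\sqrt3).
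$$

Draw $\theta'$ independently from the posterior, and put $D_j=G_j(\theta_j)-G_j(\theta_j')$. Given the data, the $D_j$ are independent and symmetric. Moreover, $\mathbb E[|D_j|\mid\text{data}]$ is at least $\pi_j$ times the range of $G_j$ on $\{-1,0,1\}$, and hence at least $\pi_jT_j/2$. Khintchine's inequality, Cauchy–Schwarz and (B.10) give

$$
2\mathcal E\ge\mathbb E\Big|\sum_jD_j\Big|
\gtrsim\mathbb E\Big(\sum_jD_j^2\Big)^{1/2}
\ge k^{-1/2}\sum_j\mathbb E|D_j|
\ge\frac{\varrho^2}{\sqrt k}\big(c-c'\mathbb E\|\lambda\|\big).
$$

By (B.9), for large $n$ we have $\mathcal E\gtrsim a^2\wedge(a/\sqrt n)=R_2$.

*Step 3: the term $R_3$.* If $R_3\le R/2$, Steps 1 and 2 finish the proof. Otherwise $R\le2k_*^{-2s}=2\sqrt{k_*}/n$, so (B.9) gives

$$
\mathbb E_0\|\lambda\|^2\lesssim A(k_*\vee n\ell)/n .
$$

Let $k$ be the least $d$-th power exceeding $A'(k_*\vee n\ell)$, where $A'\ge1$ will depend on $A$. Set $\varrho^2=c(n^{-1/2}\wedge h_0^2\wedge k^{-2s})$, and give $\theta$ the uniform prior on $\{-1,1\}^k$.

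We use the standard second-moment calculation for such mixtures (Ingster and Suslina, 2003). For independent prior draws $\theta,\theta'$, the bounds $\exp(z)\le1+z+z^2$ on $[-1,1]$ and $\cosh z\le\exp(z^2/2)$ give

$$
\mathbb E_0\Big(\frac{d\overline{\mathbb P}}{d\mathbb P_0}\Big)^2
=\mathbb E_{\theta,\theta'}\Big(\int\exp(\delta_\theta\delta_{\theta'})\,dx\Big)^{3n}
\le\exp\Big(3n\varrho^4+\frac{9n^2\varrho^4}{2k}\Big).
$$

Since $k\ge k_*$, the exponent is $O(c^2)$. Thus $d_{\rm TV}(\mathbb P_0,\overline{\mathbb P})\le1/4$ for small $c$.

The posterior mean of $\theta_j$ is $m_j=\tanh(\varrho S_j)$, so $\mathbb E_0\sum_jm_j^2\le3n\varrho^2$. By (B.10),

$$
\operatorname{cov}_0-\overline{\operatorname{cov}}
=\frac12\sum_j\big[T_j-m_j\{G_j(1)-G_j(-1)\}\big]
\ge\varrho^2(c-c'\|\lambda\|)-c'\varrho\sum_j|m_j|\lambda_j .
$$

Since $\sum_j\lambda_j^2\le\|\lambda\|^2/k$,

$$
\mathbb E_0\sum_j|m_j|\lambda_j\le\big(3n\varrho^2\,\mathbb E_0\|\lambda\|^2/k\big)^{1/2}\lesssim\varrho\sqrt{A/A'} .
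$$

Choose $A'$ to be a sufficiently large multiple of $A$, and then take $n$ large. Markov's inequality and (B.9) show that $\operatorname{cov}_0-\overline{\operatorname{cov}}\gtrsim\varrho^2$ with $\mathbb P_0$-probability at least $3/4$. Lemma 10 gives $\mathcal E\gtrsim\varrho^2\gtrsim(A')^{-2s}R_3$, as required. ∎

**Proof of Theorem 5(ii).** We give one rule for each branch of (5), and use the rule for the smallest branch. The pilots are those of Appendix A.

First, calibrate around $\widehat\mu$ on $\mathcal I_1$. By (1), Lemma 7 and (A.1), the coverage error is $O(n^{-1/2})$ and the excess length is $O(n^{-1/2}+a^2)$.

Second, take $\widehat\mu=\widetilde\mu$ and $g=0$, so that $r=\delta$. Assumption 1 gives $\gamma=0$ and $L\lesssim1$. Proposition 1, Lemma 7 and (A.1) bound both the coverage error and the excess length by $O(\tau+N^{-1/2}+h_0^2)$.

These two rules suffice if $s\le1/4$, because then $(k_*\vee n\ell)^{-2s}\ge n^{-1/2}$. They also suffice if $h_0\le n^{-1/2}$, because then $h_0^2\le a/\sqrt n$.

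It remains to treat $s>1/4$ and $a\ge n^{-1/2}$. Take the working space of Appendix A with

$$
k\asymp\min\big\{k_*\vee n\ell,\ (\sqrt n/a)^{1/(2s)}\big\}.
$$

This minimum is $\gtrsim k_0$ and $\lesssim n/\log n$, while $k_0=o(n/\log n)$. For large $n$ we can therefore arrange both $k\ge k_0$ and Assumption 2. Put

$$
R'=\tau+N^{-1/2}+a/\sqrt n+(k_*\vee n\ell)^{-2s}.
$$

Since $n^{-1/2}\le a\le n^{-1/6}$, both $n^{-1}$ and $a^4$ are at most $a/\sqrt n$. Also $N^{-1/4}n^{-1/2}\le N^{-1/2}+n^{-1}$. Thus (A.1) and (A.2) give

$$
\mathbb E\Big[b^2+\|v\|^2+\|u\|_4^4+b\|r\|_4^2+\frac{\|u\|+\|r\|}{\sqrt n}\Big]\lesssim R'.
$$

If $\beta\le1$, the working space is a histogram space, so the coverage terms containing $bk/n$ are absent. Otherwise $s\ge1/2$, whence $k\lesssim\sqrt n/a$ and

$$
\frac kn\,\mathbb E[b(\|u\|+\|r\|)]\lesssim\mathbb Eb^2+(a^2+N^{-1/2})\frac{k^2}{n^2}\lesssim R'.
$$

If $n\ell\ge k_*$, use midpoint TCP. Here $\chi=0$ and $k/n\lesssim\ell$, so Theorem 2 gives coverage error $O(R')$ and excess length $O(R'+\ell)$. If $n\ell<k_*$, use variance-matched TCP. Here $\sqrt k/n\lesssim k_*^{-2s}$, so Theorem 4 gives the same bounds. ∎

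**Proof of Remark 6.** Constants here may depend on $f$. Compare $\delta=0$ with a constant drift of magnitude $\varrho=c(h_0\wedge n^{-1/2})$, choosing the sign that decreases the coverage of $[-q_2,q_2]$. Finite Fisher information bounds the squared Hellinger distance between the data laws by $O(n\varrho^2)$. Their total variation distance is therefore at most $1/4$ for small $c$.

Since $f(q_2)\ne f(-q_2)$, applying (B.6) to translates of $f'$ shows that the coverage of $C$ decreases by at least $\varrho(c-c'\int\lambda\,d\nu)$. By hypothesis $\mathbb E_0\int\lambda\,d\nu\to0$, so Lemma 10 applies. ∎
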